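\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\rel}{\sqsubseteq}
\newcommand{\ler}{\sqsupseteq}
\newcommand{\peq}{\preccurlyeq}
\newcommand{\seq}{\succcurlyeq}
\newcommand{\nec}{\Box}
\newcommand{\ps}{\Diamond}
\newcommand{\cF}{\mathrm F}
\newcommand{\cB}{\mathrm B}
\newcommand{\cD}{\mathrm D}
\newcommand{\up}{{\uparrow}}
\newcommand{\dn}{{\downarrow}}
\newcommand{\dia}[1]{\langle{#1}\rangle}

\newtheorem{thm}{Theorem}[section]
\newtheorem{defn}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\begin{document}

\title{The finite model property for fifteen classes\\ of constructive S4 frames}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Forward, backward and downward confluence, together with local linearity, define sixteen classes of frames for constructive variants of $\sf S4$. Balbiani, Di\'eguez and Fern\'andez-Duque proved the finite model property for the three that correspond to $\sf CS4$, $\sf GS4$ and $\sf S4I$. We prove it for fifteen, leaving aside only the class with all three confluence conditions and no linearity requirement. Unless forward confluence is combined with one of the other two conditions, the result holds over any intermediate logic that admits filtration, and in particular over any locally tabular one. For an arbitrary intermediate logic $L$, we show that ${\sf CS4}+L$ has the finite model property exactly when $L$ does. We also axiomatize the logic of downward confluent frames, answering a question of the same authors, and prove that it has no finite axiomatization.
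\end{abstract}

\section{Introduction}

A Kripke model for a constructive version of $\sf S4$ carries two preorders, $\peq$ for implication and $\rel$ for the modalities, and the logic one obtains depends on how they interact. Three conditions on this interaction are commonly used: \emph{forward}, \emph{backward} and \emph{downward confluence}. Backward confluence alone gives the logic $\sf CS4$ of Alechina et al.~\cite{AMPR}. Forward and backward confluence give the logic $\sf IS4$ of Fischer Servi and Simpson~\cite{FS,Simpson}, which becomes the G\"odel logic $\sf GS4$ when $\peq$ is locally linear. Forward and downward confluence give $\sf S4I$.

Balbiani, Di\'eguez and Fern\'andez-Duque~\cite{BDF} established the \emph{finite model property} (FMP) for $\sf CS4$, $\sf GS4$ and $\sf S4I$. They pointed out that the three conditions and local linearity can be combined in sixteen ways. They singled out the class of downward confluent frames, for which they expected finite models to exist but had no axiomatization. The extended version of their paper, with McLean~\cite{BDFM}, adds the FMP for ${\sf GS4}^{\sf c}$, where all four conditions hold. The FMP for $\sf IS4$ was announced by Girlando et al.~\cite{GKMMS}, with a revised proof in~\cite{GKMS}. There are related results without reflexivity, on $\sf IK4$~\cite{Piazza,FD} and $\sf LIK4$~\cite{BGT}. The two classes with no confluence condition are covered by the theory of fusions~\cite{KW}. This accounts for seven of the sixteen classes, and we know of no published proof of the FMP for the other eight that we treat here.

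In this paper we prove the FMP, and with it decidability, for fifteen of the classes, with or without fallible worlds (Corollary~\ref{corFifteen}). The exception is the class with all three confluence conditions and no linearity requirement, about which we make no claim. For most combinations, local linearity can be replaced by a much more general restriction on $\peq$. If forward confluence is either absent or the only condition, the FMP holds over every intermediate logic that admits filtration (Theorem~\ref{thmMain}). Such logics include $\sf KC$ and all of the continuum many locally tabular logics. For $\sf CS4$ we obtain an exact criterion: ${\sf CS4}+L$ has the FMP if and only if the intermediate logic $L$ has it (Theorem~\ref{thmTransfer}).

We also answer the question about downward confluent frames. Their logic, which we call $\sf DS4$, extends $\sf CS4$ by an infinite sequence of weak constant domain axioms (Theorem~\ref{thmComp}). No finite set of axioms suffices, even if the frames are required to be locally linear (Theorem~\ref{thmNFA}).

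Our main construction starts from a model and considers the finite labelled trees that do \emph{not} map into one of its preorders. By Kruskal's theorem, finitely many of them account for all the others. A filtration which keeps track of their subtrees gives a finite preorder into which exactly the same trees map. We do not filtrate the second relation. We rebuild it as the largest relation that respects the labels and is confluent, and we find the modal witnesses it needs by moving large trees inside the original model.

Kruskal's theorem was applied to expanding products by Gabelaia et al.~\cite{GKWZ}, and it is central to the recent work on $\sf IS4$ and $\sf IK4$ (see~\cite{Piazza,FD}). Our passage from a well-quasi-order to a finite quotient is modelled on the proof that languages closed upwards under a monotone well-quasi-order are regular~\cite{EHR}.

\paragraph*{Layout}
Section~\ref{secBasic} fixes the logics and the frames. Sections~\ref{secSound}--\ref{secNFA} deal with the axiomatization of $\sf DS4$. The remaining sections concern finite models. Sections~\ref{secTrees} and~\ref{secPairs} develop the construction outlined above, Section~\ref{secFMP} applies it to the classes of confluent frames, and Section~\ref{secTransfer} treats ${\sf CS4}+L$.

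\section{Syntax and Semantics}\label{secBasic}

The language $\mathcal L$ is built from propositional variables and $\bot$ using $\wedge,\vee,\to,\ps,\nec$. We abbreviate $\varphi\to\bot$ by $\neg\varphi$.

\subsection{Deductive Calculi}

A \emph{logic} is a set of formulas that contains intuitionistic propositional logic $\sf IPC$ and is closed under substitution, modus ponens and necessitation. We write $\Lambda+\Gamma$ for the least logic containing $\Lambda$ and $\Gamma$.

For a finite sequence $\sigma$ of formulas, define $[\sigma]\varphi$ by
\[[\,]\varphi:=\varphi,\qquad [\psi,\sigma]\varphi:=\nec(\psi\vee[\sigma]\varphi).\]
For example, $[p_1,p_2]q=\nec(p_1\vee\nec(p_2\vee q))$.

\begin{defn}
$\sf CS4$ is the least logic containing
\[\begin{array}{lll}
\nec(p\to q)\to(\nec p\to\nec q),\quad&\nec p\to p,\quad&\nec p\to\nec\nec p,\\
\nec(p\to q)\to(\ps p\to\ps q),&p\to\ps p,&\ps\ps p\to\ps p.
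\end{array}\]
We also consider the axioms $\mathbf N:=\neg\ps\bot$, $\mathbf{GD}:=(p\to q)\vee(q\to p)$ and
\[\mathbf{DC}_n:=\big([p_1,\dots,p_n]q\wedge([p_1,\dots,p_n]\bot\to\ps q)\big)\to\ps q,\]
and we set ${\sf DS4}:={\sf CS4}+\{\mathbf{DC}_n:n\ge1\}$.
\end{defn}

Up to equivalence, $\mathbf{DC}_1$ is $\nec(p\vee q)\to((\nec p\to\ps q)\to\ps q)$, a weakening of the constant domain axiom $\nec(p\vee q)\to\nec p\vee\ps q$ of $\sf S4I$. A similar weakening, with the two disjuncts exchanged, is used for forward confluent frames in~\cite{BGGO}.

An \emph{intermediate logic} is a consistent extension of $\sf IPC$ in the modality-free language, closed under substitution and modus ponens. Examples are ${\sf LC}$, axiomatized by $\mathbf{GD}$, and ${\sf KC}$, axiomatized by $\neg p\vee\neg\neg p$. An intermediate logic is \emph{locally tabular} if its finitely generated Heyting algebras are finite. See~\cite{CZ} for background.

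\subsection{Semantics}

We follow~\cite{BDF}. A \emph{frame} is a tuple $(W,W^\bot,\peq,\rel)$, where $\peq$ and $\rel$ are preorders on $W$ and the set $W^\bot\subseteq W$ of \emph{fallible} worlds is closed upwards under both. The frame is \emph{infallible} if $W^\bot=\varnothing$. A \emph{model} adds a valuation $V$ which assigns to each variable a $\peq$-upset containing $W^\bot$. Variables, $\wedge$ and $\vee$ are evaluated as usual, and
\begin{itemize}
\item $w\models\bot$ iff $w\in W^\bot$;
\item $w\models\varphi\to\psi$ iff every $v\seq w$ that satisfies $\varphi$ satisfies $\psi$;
\item $w\models\ps\varphi$ iff every $u\seq w$ has a $\rel$-successor that satisfies $\varphi$;
\item $w\models\nec\varphi$ iff $v\models\varphi$ whenever $w\peq u\rel v$.
\end{itemize}
Truth is preserved along $\peq$, and fallible worlds satisfy every formula.

\begin{defn}
Let $\le$ be a preorder and $R$ a relation on the same set. The conditions of \emph{forward}, \emph{backward} and \emph{downward confluence} for the pair $(\le,R)$ are:
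\begin{itemize}
\item[$(\cF)$] if $w\le w'$ and $w\mathrel Rv$, then $w'\mathrel Rv'$ for some $v'\ge v$;
\item[$(\cB)$] if $w\mathrel Rv\le v'$, then $w\le w'\mathrel Rv'$ for some $w'$;
\item[$(\cD)$] if $w\le v\mathrel Rv'$, then $w\mathrel Rw'\le v'$ for some $w'$.
\end{itemize}
For $K\subseteq\{\cF,\cB,\cD\}$ and an intermediate logic $L$, let $\mathcal C(K,L)$ be the class of frames such that $(\peq,\rel)$ satisfies the conditions in $K$ and $(W,\peq)$, as an ordinary Kripke frame, validates $L$.
\end{defn}

A preorder validates $\sf LC$ iff it is \emph{locally linear}, meaning that any two successors of a point are comparable. So the sixteen classes of~\cite{BDF} are the $\mathcal C(K,L)$ with $L\in\{{\sf IPC},{\sf LC}\}$, possibly restricted to infallible frames. We use the following elementary facts freely.

\begin{lem}[{\cite[Sections II and III]{BDF}}]\label{lemBasic}\
\begin{enumerate}
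\item Under $(\cF)$, $w\models\ps\varphi$ iff some $v\ler w$ satisfies $\varphi$. Under $(\cD)$, $w\models\nec\varphi$ iff every $v\ler w$ satisfies $\varphi$.
\item $\sf CS4$ is valid on frames satisfying $(\cB)$ or $(\cD)$, $\mathbf N$ on infallible frames, and $\mathbf{GD}$ on locally linear frames.
\item Each confluence condition passes from $R$ to its transitive closure.
\end{enumerate}
\end{lem}

Throughout, $\Sigma$ is a finite set of formulas closed under subformulas. The \emph{label} of a world $w$ is $\ell(w):=\{\psi\in\Sigma:w\models\psi\}$. Two models are \emph{$\Sigma$-equivalent} if the same labels occur in both.

\begin{defn}\label{defFMP}
A class of frames has the \emph{FMP} if, for every $\Sigma$, each model on a frame of the class is $\Sigma$-equivalent to a model on a finite frame of the class. A logic has the \emph{FMP} if each of its non-theorems fails on a finite frame validating the logic.
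\end{defn}

The first notion implies the usual one, that every formula falsifiable in the class is falsifiable on a finite member. In proving it we may enlarge $\Sigma$, and we always assume $\bot\in\Sigma$. A model $\Sigma$-equivalent to an infallible one is then infallible, so the FMP passes from a class to its infallible members. In the finite models we construct, variables outside $\Sigma$ are taken to be true everywhere.

\section{Soundness}\label{secSound}

In view of Lemma~\ref{lemBasic}, only the new axioms need attention.

\begin{prop}\label{propSound}
Each $\mathbf{DC}_n$ is valid on every downward confluent frame.
\end{prop}

\begin{proof}
Let $u$ be a world with no $\rel$-successor satisfying $q$. We claim that, for every $\sigma$ and every $v\ler u$, if $v\models[\sigma]q$ then $v\models[\sigma]\bot$. This is vacuous for the empty sequence. If $v\models\nec(\psi\vee[\sigma]q)$, then by induction each $v'\ler v$ satisfies $\psi\vee[\sigma]\bot$. Hence $v\models\nec(\psi\vee[\sigma]\bot)$ by Lemma~\ref{lemBasic}.

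Now suppose that $w$ satisfies the antecedent of $\mathbf{DC}_n$ but not $\ps q$. Then some $u\seq w$ is as above. Since $u$ also satisfies the antecedent, the claim gives $u\models[p_1,\dots,p_n]\bot$, and so $u\models\ps q$. This contradicts the choice of $u$.
\end{proof}

\section{Completeness of $\sf DS4$}\label{secComp}

Let $\Lambda$ be $\sf DS4$, possibly extended by $\mathbf N$, $\mathbf{GD}$ or both. A \emph{theory} is a set containing $\Lambda$ and closed under modus ponens. It is \emph{proper} if it omits $\bot$, and \emph{prime} if it contains a disjunct of each disjunction it contains. If $\Gamma$ is a theory, so is $\Gamma^\nec:=\{\varphi:\nec\varphi\in\Gamma\}$.

We use the standard separation lemma. If a theory is disjoint from a nonempty set $I$ that is closed under disjunction up to provable equivalence, then it has a maximal extension disjoint from $I$, and every such extension is prime.

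As in~\cite{AMPR,BDF}, a world of the canonical model may carry a formula that is forbidden at all its modal successors. To obtain downward confluence, we restrict which theories may carry which formulas.

\begin{defn}
A proper prime theory $\Gamma$ is \emph{$\chi$-safe} if $[\sigma]\ps\chi\in\Gamma$ implies $[\sigma]\bot\in\Gamma$ for every finite sequence $\sigma$.
\end{defn}

Taking $\sigma$ empty, we see that a $\chi$-safe theory omits $\ps\chi$, and hence $\chi$.

\begin{lem}\label{lemMax}
Every theory omitting $\ps\chi$ extends to a $\chi$-safe theory.
\end{lem}

\begin{proof}
Let $\Gamma$ be a maximal extension omitting $\ps\chi$. It is proper and prime. Suppose that $[\sigma]\ps\chi\in\Gamma$ and $[\sigma]\bot\notin\Gamma$, so that $\sigma$ has length $n\ge1$. By maximality $\Gamma$ contains $[\sigma]\bot\to\ps\chi$, hence also $[\sigma]\bot\to\ps\ps\chi$. Now $\mathbf{DC}_n$, with $\ps\chi$ for $q$, gives $\ps\ps\chi\in\Gamma$. Thus $\ps\chi\in\Gamma$, a contradiction.
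\end{proof}

\begin{lem}\label{lemMin}
If $\Gamma$ is $\chi$-safe and $\Theta\supseteq\Gamma^\nec$ is a prime theory, there is a $\chi$-safe $\Delta$ with $\Gamma^\nec\subseteq\Delta\subseteq\Theta$.
\end{lem}

\begin{proof}
If $\Theta=\mathcal L$, take $\Delta=\Gamma$. Otherwise, let $\Delta$ be minimal among the prime theories between $\Gamma^\nec$ and $\Theta$. It exists by Zorn's lemma, as the intersection of a chain of prime theories is prime, and it is proper.

For each $\delta\in\Delta$ there is $\psi\notin\Delta$ with $\psi\vee\delta\in\Gamma^\nec$. If not, we could separate $\Gamma^\nec$ from $\{\psi\vee\delta:\psi\notin\Delta\}$ by a prime theory. That theory would be contained in $\Delta\setminus\{\delta\}$, contrary to minimality.

Suppose that $[\sigma]\ps\chi\in\Delta$, and choose such a $\psi$ for it. Then $[\psi,\sigma]\ps\chi\in\Gamma$, so $[\psi,\sigma]\bot\in\Gamma$ by safety. Hence $\psi\vee[\sigma]\bot\in\Gamma^\nec\subseteq\Delta$. Since $\psi\notin\Delta$, we obtain $[\sigma]\bot\in\Delta$.
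\end{proof}

\begin{defn}
The worlds of the canonical model $\mathcal M_c$ are the pairs $(\Gamma,\varnothing)$ with $\Gamma$ a prime theory, which must be proper if $\mathbf N$ was added, and the pairs $(\Gamma,\{\chi\})$ with $\Gamma$ $\chi$-safe. We put
\begin{align*}
(\Gamma,Y)\peq(\Delta,Z)&\iff\Gamma\subseteq\Delta,\\
(\Gamma,Y)\rel(\Delta,Z)&\iff\Gamma^\nec\subseteq\Delta\text{ and }Y\subseteq Z.
\end{align*}
The world $(\Gamma,Y)$ is fallible iff $\bot\in\Gamma$, and belongs to $V(p)$ iff $p\in\Gamma$.
\end{defn}

\begin{lem}\label{lemCanon}
$\mathcal M_c$ is a model satisfying $(\cB)$ and $(\cD)$. It is infallible if $\mathbf N$ was added, and locally linear if $\mathbf{GD}$ was added.
\end{lem}

\begin{proof}
The axioms $\nec p\to p$ and $\nec p\to\nec\nec p$ make $\rel$ a preorder. The only possible fallible world is $(\mathcal L,\varnothing)$, and it has no successor but itself.

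For $(\cB)$, if $(\Gamma,Y)\rel(\Delta,Y')\peq(\Theta,Z)$, then $(\Gamma,Y)\peq(\Gamma,\varnothing)\rel(\Theta,Z)$. For $(\cD)$, let $(\Gamma,Y)\peq(\Gamma',Y')\rel(\Theta,Z)$, so that $\Gamma^\nec\subseteq\Theta$. If $Y=\varnothing$, then $(\Gamma,Y)\rel(\Theta,Z)$ already. If $Y=\{\chi\}$, Lemma~\ref{lemMin} gives $\Delta$ with $(\Gamma,Y)\rel(\Delta,Y)\peq(\Theta,Z)$.

Finally, let $\Delta,\Theta\supseteq\Gamma$ with $\varphi\in\Delta\setminus\Theta$ and $\psi\in\Theta\setminus\Delta$. Then $\Gamma$ contains neither $\varphi\to\psi$ nor $\psi\to\varphi$, which is impossible for a prime theory in the presence of $\mathbf{GD}$.
\end{proof}

\begin{lem}[Truth Lemma]\label{lemTruth}
In $\mathcal M_c$, $(\Gamma,Y)\models\varphi$ iff $\varphi\in\Gamma$.
\end{lem}

\begin{proof}
By induction on $\varphi$, the propositional cases being standard.

If $\nec\psi\in\Gamma$ and $(\Gamma,Y)\peq(\Gamma',Y')\rel(\Delta,Z)$, then $\psi\in\Delta$. If $\nec\psi\notin\Gamma$, take a prime $\Delta\supseteq\Gamma^\nec$ omitting $\psi$. Then $(\Gamma,Y)\peq(\Gamma,\varnothing)\rel(\Delta,\varnothing)$.

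If $\ps\psi\notin\Gamma$, Lemma~\ref{lemMax} gives a world $(\Gamma',\{\psi\})\seq(\Gamma,Y)$. The theory of each of its $\rel$-successors is $\psi$-safe, and so omits $\psi$.

Suppose that $\ps\psi\in\Gamma$ and $(\Gamma',Y')\seq(\Gamma,Y)$. We need a $\rel$-successor of $(\Gamma',Y')$ containing $\psi$. Let $\Theta$ be the theory generated by $\Gamma'^\nec\cup\{\psi\}$. If $\delta\in\Theta$, then $\nec(\psi\to\delta)\in\Gamma'$, and hence $\ps\delta\in\Gamma'$.

If $Y'=\{\chi\}$, then $\ps\ps\chi\notin\Gamma'$, so $\ps\chi\notin\Theta$. Lemma~\ref{lemMax} then gives a successor $(\Delta,\{\chi\})$ with $\Delta\supseteq\Theta$. If $Y'=\varnothing$ and $\mathbf N$ was added, then $\ps\bot\notin\Gamma'$, so $\Theta$ has a proper prime extension $\Delta$, and we use $(\Delta,\varnothing)$. In the remaining case we use $(\mathcal L,\varnothing)$.
\end{proof}

Every non-theorem is omitted by a proper prime theory. Proposition~\ref{propSound} and Lemmas~\ref{lemBasic}, \ref{lemCanon} and~\ref{lemTruth} therefore give the following.

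\begin{thm}\label{thmComp}
$\sf DS4$ is sound and complete for the downward confluent frames, and also for the frames that are both backward and downward confluent. Adding $\mathbf N$, $\mathbf{GD}$ or both corresponds to requiring infallibility, local linearity or both.
\end{thm}

\section{$\sf DS4$ is not finitely axiomatizable}\label{secNFA}

The proof of Lemma~\ref{lemMin} lengthens $\sigma$ by one. We now show that sequences of every length are needed. Fix $n\ge1$, let $X=\{r,x_0,\dots,x_n,t,y,z\}$, and let $\le$ be the least partial order on $X$ such that
\[x_i\le x_{i+2}\quad(i\le n-2),\qquad x_i\le t\quad(i\le n),\qquad y\le z.\]
The table below defines a preorder $R$ containing $\le$, and lists the $\le$-minimal elements of each set $R(u)$.
\[\begin{array}{l|l|l}
u&R(u)&\min R(u)\\\hline
r&X&r,x_0,x_1,y\\
x_i\ (i<n)&x_i,\dots,x_n,t,y,z&x_i,x_{i+1},y\\
x_n&x_n,t,z&x_n,z\\
y&y,z&y\\
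t&t&t\\
z&z&z
\end{array}\]
Let $\mathcal F_n$ be the infallible frame on $(X\times\{0,1\})\setminus\{(z,1)\}$ with
\[(u,i)\peq(v,j)\iff u\le v,\qquad(u,i)\rel(v,j)\iff u\mathrel Rv\text{ and }i\le j.\]
It is locally linear. It satisfies $(\cB)$, since $(u,i)\rel(v,j)\peq(v',k)$ implies $(u,0)\rel(v',k)$. So it validates ${\sf CS4}+\mathbf N+\mathbf{GD}$.

\begin{lem}\label{lemSep}
$\mathcal F_n$ validates $\mathbf{DC}_k$ for $k\le n$, but not $\mathbf{DC}_{n+1}$.
\end{lem}

\begin{proof}
Truth at $(u,i)$ does not depend on $i$, so we speak of truth at $u$. Then $\nec\varphi$ holds at $u$ iff $\varphi$ holds throughout $R(u)$. Moreover, $\ps q$ fails at $u$ iff there is $v\ge u$ such that
\begin{itemize}
\item[(a)] $q$ fails throughout $R(v)$, or
\item[(b)] $v\ne z$ and $q$ fails throughout $R(v)\setminus\{z\}$.
\end{itemize}
Write $\sigma=p_1,\dots,p_k$. Call a path $v_0\mathrel Rv_1\mathrel R\cdots\mathrel Rv_k$ \emph{refuting} if $p_i$ fails at $v_i$ for $1\le i\le k$. Then $[\sigma]\varphi$ fails at $v_0$ iff some refuting path from $v_0$ ends at a point where $\varphi$ fails.

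Let $k\le n$, and suppose that $u$ satisfies the antecedent of $\mathbf{DC}_k$ but not $\ps q$. Choose $v\ge u$ satisfying (a) or (b). Condition (b) persists upwards in $X\setminus\{z\}$, so in that case we may assume $v\in\{r,t,y\}$. As $\ps q$ fails at $v$, so does $[\sigma]\bot$, and there is a refuting path $v=v_0,\dots,v_k$.

For $i=1,\dots,k$ in turn, replace $v_i$ by an element of $\min R(v_{i-1})$ below it. The result is still a refuting path. By the last column of the table, a path of this kind from $r$, $t$ or $y$ cannot reach $z$ in fewer than $n+1$ steps. So $v_k\ne z$ in case (b), and in both cases $q$ fails at $v_k\in R(v)$. Thus $[\sigma]q$ fails at $v\ge u$, a contradiction.

For $k=n+1$, make $q$ true at $z$ only. Make $p_i$ false exactly at the points $\le x_i$ for $1\le i\le n$, and $p_{n+1}$ false exactly at $y$ and $z$. The only refuting path from $r$ is $r,x_1,\dots,x_n,z$. Hence $r$ satisfies $[\sigma]q$ but not $[\sigma]\bot$. Being $\le$-maximal, $r$ satisfies $[\sigma]\bot\to\ps q$. Yet $\ps q$ fails at $r$ by (b).
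\end{proof}

\begin{thm}\label{thmNFA}
None of $\sf DS4$, ${\sf DS4}+\mathbf N$, ${\sf DS4}+\mathbf{GD}$ and ${\sf DS4}+\mathbf N+\mathbf{GD}$ is generated, as a logic, by finitely many formulas.
\end{thm}

\begin{proof}
The derivations of finitely many generators would use $\mathbf{DC}_k$ only for $k$ up to some $n$. The whole logic would then be valid on $\mathcal F_n$, although it contains $\mathbf{DC}_{n+1}$.
\end{proof}

\section{Filtrations and trees}\label{secTrees}

We turn to finite models. In a preorder, $\up w$ and $\dn w$ denote the sets of points above and below $w$, including $w$. A monotone map $\rho$ is \emph{bounded} if it maps each $\up w$ onto $\up\rho(w)$. Bounded surjections preserve the validity of intermediate logics.

\begin{defn}
A monotone map $\rho$ \emph{respects} an upset $U$ if $w\in U$ and $\rho(w)\le\rho(v)$ imply $v\in U$. An intermediate logic $L$ \emph{admits filtration} if, for every preorder $W$ validating $L$ and every finite family $\mathcal U$ of its upsets, there is a monotone surjection from $W$ onto a finite preorder validating $L$ which respects each member of $\mathcal U$.
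\end{defn}

\begin{lem}\label{lemFilt}
$\sf IPC$, $\sf KC$ and all locally tabular logics, among them $\sf LC$, admit filtration. For locally tabular logics the surjection can be chosen bounded.
\end{lem}

\begin{proof}
These are standard facts. Put $\tau(w)=\{U\in\mathcal U:w\in U\}$, and order the range of $\tau$ by inclusion. For $\sf IPC$, take $\tau$ itself.

For $\sf KC$, each $\up w$ is directed, so $\tau$ has a largest value $\tau^+(w)$ on it, and $\tau^+$ is constant on $\up w$. Use $w\mapsto(\tau(w),\tau^+(w))$, ordering pairs by inclusion in the first component and equality in the second. Each connected component of the image has a greatest element.

If $L$ is locally tabular, we may enlarge $\mathcal U$ to a finite Heyting subalgebra of the algebra of upsets. Then $\tau$ is bounded. Indeed, let $\tau(w)\subseteq\tau(v)$, $A=\bigcap\tau(v)$ and $A'=\bigcup(\mathcal U\setminus\tau(v))$. The upset $A\to A'$ is not in $\tau(v)$, hence not in $\tau(w)$. So some $u\ge w$ lies in $A\setminus A'$, which means that $\tau(u)=\tau(v)$.
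\end{proof}

A \emph{labelled preorder} is a preorder with a function $\ell$ into a fixed finite set. A \emph{homomorphism} is a monotone map preserving labels, and $P$ \emph{maps to} $Q$ if there is a homomorphism $P\to Q$. A \emph{tree} is a finite labelled poset with a least element, its \emph{root}, in which every $\dn t$ is a chain. A \emph{cotree} is a tree with the order reversed, so that its root is its greatest element.

Homeomorphic embeddings of labelled trees are homomorphisms, so Kruskal's theorem~\cite{Kruskal} has the following consequence.

\begin{thm}[Kruskal]\label{thmKruskal}
Every set $\mathcal S$ of trees has a finite subset $\mathcal S_0$ such that, for each $T\in\mathcal S$, some member of $\mathcal S_0$ maps to $T$.
\end{thm}

\begin{lem}\label{lemQuot}
Let $L$ admit filtration, and let $W$ be a labelled preorder validating $L$. There are a finite labelled preorder $P$ validating $L$ and a surjective homomorphism $\pi\colon W\to P$ such that the same trees, and the same cotrees, map to $P$ and to $W$.
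\end{lem}

\begin{proof}
Let $\mathcal S$ be the set of trees that do not map to $W$, and take $\mathcal S_0$ as in Theorem~\ref{thmKruskal}. Let $\mathcal T$ be the finite set of all trees $\up t$ with $t\in T\in\mathcal S_0$. In the same way, with the order reversed, define a finite set $\mathcal T'$ of cotrees. The sets
\[\{w:S\text{ does not map to }\up w\}\quad(S\in\mathcal T),\qquad\{w:S\text{ maps to }\dn w\}\quad(S\in\mathcal T')\]
are upsets of $W$. Let $\rho$ be a monotone surjection onto a finite preorder validating $L$ that respects them all. Put $\pi(w)=(\rho(w),\ell(w))$. Let $P$ be the range of $\pi$, preordered by the first component and labelled by the second. Its algebra of upsets is isomorphic to that of the range of $\rho$, so it validates $L$. Clearly $\pi$ is a homomorphism, so whatever maps to $W$ maps to $P$.

We claim that if $S\in\mathcal T$ and a homomorphism $f\colon S\to P$ sends the root to $\pi(w)$, then $S$ maps to $\up w$. We use induction on the size of $S$. For each child $s$ of the root, write $f(s)=\pi(v)$. The subtree $\up s$ belongs to $\mathcal T$, so it maps to $\up v$ by the induction hypothesis. Since $\rho(w)\le\rho(v)$, the choice of $\rho$ implies that it maps to $\up w$. Combining these maps and sending the root to $w$ proves the claim.

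Hence no member of $\mathcal S_0$ maps to $P$, and therefore no member of $\mathcal S$ does. The argument for cotrees is the same with the order reversed. It uses that if $\rho(v)\le\rho(w)$ and $S\in\mathcal T'$ maps to $\dn v$, then $S$ maps to $\dn w$.
\end{proof}

To handle two confluence conditions at once, we need $P$ to be a forest of clusters. Here a \emph{cluster} is an equivalence class of ${\le}\cap{\ge}$. The \emph{unravelling} $P^u$ of a finite labelled preorder $P$ consists of the tuples $(C_0,\dots,C_m;x)$, where the $C_i$ are clusters, each $C_{i+1}$ is an immediate successor of $C_i$, and $x\in C_m$. Such a tuple has label $\ell(x)$. One tuple is below another if its sequence of clusters is an initial segment of the other's.

\begin{lem}\label{lemUnravel}
The projection $P^u\to P$ is a bounded surjective homomorphism, and the same trees map to $P$ and to $P^u$. The clusters of each connected component of $P^u$ are ordered as a tree. If $P$ is locally linear, so is $P^u$.
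\end{lem}

\begin{proof}
The projection is bounded because comparable clusters are joined by a chain of immediate successors. A homomorphism from a tree to $P$ can thus be lifted to $P^u$, starting at the root and proceeding from parents to children. A component consists of the tuples with a given $C_0$, and its clusters correspond to sequences ordered by extension. If $P$ is locally linear, each cluster has at most one immediate successor, so any two extensions of a sequence are comparable.
\end{proof}

\section{Pairs of preorders}\label{secPairs}

It is convenient to prove the central result for classical bimodal logic, where the two relations can later be exchanged. A \emph{bimodal model} $(W,\le,R,V)$ has two preorders and an arbitrary valuation. Its language has the Boolean connectives and the diamonds $\dia\le$ and $\dia R$, with duals $[\le]$ and $[R]$. Labels and $\Sigma$-equivalence are defined as before.

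For this section, fix the following data:
\begin{itemize}
\item a set $K\subseteq\{\cF,\cD\}$ and an intermediate logic $L$ that admits filtration, where $L\in\{{\sf IPC},{\sf LC}\}$ if $K=\{\cF,\cD\}$;
\item a bimodal model on $W$ such that $(\le,R)$ satisfies $K$ and $(W,\le)$ validates $L$;
\item a finite set $\Sigma$ of bimodal formulas closed under subformulas.
\end{itemize}
Let $P$ be given by Lemma~\ref{lemQuot} for $(W,\le,\ell)$. If $K=\{\cF,\cD\}$, replace $P$ by its unravelling. In all cases $P$ validates $L$, and the same trees map to $P$ and $W$. If $K=\{\cD\}$, so do the same cotrees. One-point trees show that $P$ and $W$ have the same labels.

\begin{lem}\label{lemInner}
For $\dia\le\psi\in\Sigma$ and $x\in P$, we have $\dia\le\psi\in\ell(x)$ iff $\psi\in\ell(y)$ for some $y\ge x$.
\end{lem}

\begin{proof}
If $x\le y$, the two-element chain labelled $\ell(x),\ell(y)$ maps to $P$, and hence to $W$. This gives the implication from right to left. Conversely, if $x=\pi(w)$ and $v\ge w$ satisfies $\psi$, take $y=\pi(v)$. Such witnesses lift to the unravelling, because its projection is bounded.
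\end{proof}

We now build the second relation on $P$. Call $\le$ a \emph{move} if $\cF\in K$, and call $\ge$ a \emph{move} if $\cD\in K$. The conditions in $K$ then say the following, for every move $E$:
\begin{equation}\label{eqMove}
\text{if $x\mathrel Ry$ and $x\mathrel Ex'$, then $y\mathrel Ey'$ and $x'\mathrel Ry'$ for some $y'$.}
\end{equation}

\begin{defn}
For $x,y\in P$, let $x\mathrel{R_0}y$ if every formula $\dia R\psi\in\ell(y)$ belongs to $\ell(x)$. Let $x\mathrel{R_{m+1}}y$ if $x\mathrel{R_0}y$ and, for every move $E$ and every $x'$ with $x\mathrel Ex'$, there is $y'$ with $y\mathrel Ey'$ and $x'\mathrel{R_m}y'$.
\end{defn}

By induction, the $R_m$ form a decreasing sequence of preorders. As $P$ is finite, we may fix $n$ with $R_n=R_{n+1}$. Then $R_n$ satisfies~\eqref{eqMove}. We must show that it is large enough to provide witnesses.

Let $f\colon T\to P$ be a homomorphism. We say that $f$ is \emph{$0$-open} at every point. It is \emph{$(m+1)$-open at $t$} if, for every move $E$ and every $x'$ with $f(t)\mathrel Ex'$, there is $t'$ such that $t\mathrel Et'$, $f(t')=x'$, and $f$ is $m$-open at $t'$.

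\begin{lem}\label{lemOpen}
For each $x\in P$ there is a homomorphism $f\colon T\to P$ which is $n$-open at a point $t_0$ with $f(t_0)=x$, where $T$ is
\begin{enumerate}
\item the single point $t_0$, if $K=\varnothing$;
\item a tree with root $t_0$, if $K=\{\cF\}$;
\item a cotree with root $t_0$, if $K=\{\cD\}$;
\item a tree, if $K=\{\cF,\cD\}$.
\end{enumerate}
\end{lem}

\begin{proof}
In each case we label $T$ by $\ell\circ f$. The first case is trivial. In the second, $T$ consists of the sequences $x=x_0\le\dots\le x_m$ with $m\le n$, ordered by extension, and $f$ returns the last entry. The third case is dual.

In the fourth, let $Q$ be the connected component of $x$, and fix an auxiliary linear order on $Q$. Let $T=\{0,\dots,2n\}\times Q$. Put $(i,u)\le(j,v)$ if $u$ is strictly below $v$ in $P$, or if $u,v$ lie in the same cluster and $(i,u)$ is lexicographically at most $(j,v)$. This replaces each cluster of $Q$ by a finite chain, so $T$ is a tree by Lemma~\ref{lemUnravel}.

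Put $f(i,u)=u$. If $u\le v$ and $i<2n$, then $(i,u)\le(i+1,v)$. By induction on $m$, it follows that $f$ is $m$-open at $(i,u)$ whenever $m\le i\le2n-m$. Take $t_0=(n,x)$.
\end{proof}

\begin{lem}\label{lemOuter}
For $\dia R\psi\in\Sigma$ and $x\in P$, we have $\dia R\psi\in\ell(x)$ iff $\psi\in\ell(y)$ for some $y$ with $x\mathrel{R_n}y$.
\end{lem}

\begin{proof}
If $\psi\in\ell(y)$, then $\dia R\psi\in\ell(y)$, since $\ell(y)$ occurs in $W$ and $R$ is reflexive. As $R_n\subseteq R_0$, this gives one direction.

Suppose that $\dia R\psi\in\ell(x)$, and take $T,f,t_0$ from Lemma~\ref{lemOpen}. Since $T$ maps to $P$, there is a homomorphism $g\colon T\to W$. Choose $w\models\psi$ with $g(t_0)\mathrel Rw$.

We define a monotone map $g'\colon T\to W$ with $g'(t_0)=w$ and $g(t)\mathrel Rg'(t)$ for all $t$. The Hasse diagram of $T$ is connected and has no undirected cycles. In each of the four cases, every edge traversed away from $t_0$ is a move. So we can proceed outwards from $t_0$, using~\eqref{eqMove} in $W$ to extend $g'$ across one edge at a time.

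Let $T'$ be $T$ relabelled by $\ell\circ g'$. It maps to $W$, so there is a homomorphism $h\colon T'\to P$. The points $f(t),h(t)$ have the same labels as $g(t),g'(t)$ respectively. Since $R$ is transitive, $f(t)\mathrel{R_0}h(t)$ for all $t$.

We claim that $f(t)\mathrel{R_m}h(t)$ whenever $f$ is $m$-open at $t$. We have just seen this for $m=0$. Let $f$ be $(m+1)$-open at $t$, and let $f(t)\mathrel Ex'$ for a move $E$. Choose $t'$ as in the definition of openness. Then $h(t)\mathrel Eh(t')$ by monotonicity, and $x'=f(t')\mathrel{R_m}h(t')$ by the induction hypothesis. This proves the claim.

Thus $x\mathrel{R_n}h(t_0)$, and $\psi\in\ell(w)=\ell(h(t_0))$.
\end{proof}

\begin{prop}\label{propPairs}
Under the assumptions of this section, the given model is $\Sigma$-equivalent to a finite bimodal model that satisfies $K$ and whose first preorder validates $L$.
\end{prop}

\begin{proof}
Take $(P,\le,R_n)$, and make a variable of $\Sigma$ true where it belongs to the label. By induction, each $\psi\in\Sigma$ holds at $x$ iff $\psi\in\ell(x)$. The Boolean cases hold because $\ell(x)$ occurs in $W$, and the modal cases are Lemmas~\ref{lemInner} and~\ref{lemOuter}.
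\end{proof}

\section{The finite model property for confluent frames}\label{secFMP}

We first transfer Proposition~\ref{propPairs} to the constructive language.

\begin{lem}\label{lemDirect}
$\mathcal C(K,L)$ has the FMP in each of the following cases:
\begin{enumerate}
\item $K$ is $\varnothing$, $\{\cF\}$ or $\{\cD\}$, and $L$ admits filtration;
\item $K=\{\cF,\cD\}$ and $L\in\{{\sf IPC},{\sf LC}\}$;
\item $K=\{\cF,\cB\}$ and $L={\sf IPC}$.
\end{enumerate}
\end{lem}

\begin{proof}
View a model as a bimodal model, with a new variable $e$ denoting $W^\bot$. The semantic clauses are expressed by the translation $*$ that fixes variables, commutes with $\wedge$ and $\vee$, and satisfies
\[\bot^*=e,\quad(\varphi\to\psi)^*=[\peq](\varphi^*\to\psi^*),\quad(\ps\varphi)^*=[\peq]\dia\rel\varphi^*,\quad(\nec\varphi)^*=[\peq][\rel]\varphi^*.\]
Let $\Sigma'$ consist of the subformulas of the $\psi^*$ for $\psi\in\Sigma$, and of
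\[p\to[\peq]p,\qquad e\to p,\qquad e\to[\peq]e\wedge[\rel]e\qquad(p\in\Sigma\text{ a variable}).\]
The formulas in the last display hold at every world, so they hold throughout any $\Sigma'$-equivalent bimodal model. Such a model is therefore a model in the sense of Section~\ref{secBasic}, and it is $\Sigma$-equivalent to the original.

In the first two cases, apply Proposition~\ref{propPairs} with $(\le,R)=(\peq,\rel)$. In the third, $(\peq,\rel)$ satisfies $(\cF)$ and $(\cB)$ iff $(\rel,\peq)$ satisfies $(\cF)$ and $(\cD)$, as noted in~\cite{BDF}. So we apply the proposition with $(\le,R)=(\rel,\peq)$.
\end{proof}

In the absence of forward confluence, backward confluence can be restored afterwards. We give each world a twin that plays the role of $(\Gamma,\varnothing)$ in the canonical model.

\begin{lem}\label{lemTwin}
If $L$ admits filtration, then $\mathcal C(\{\cB\},L)$ and $\mathcal C(\{\cB,\cD\},L)$ have the FMP.
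\end{lem}

\begin{proof}
Let $K$ be one of the two sets, and take a model on a frame in $\mathcal C(K,L)$. It satisfies $\nec\psi\to\nec\nec\psi$ everywhere. Apply Lemma~\ref{lemDirect} to $K\setminus\{\cB\}$, after adding to $\Sigma$ these implications for $\nec\psi\in\Sigma$ and their subformulas. We obtain a finite $\Sigma$-equivalent model $\mathcal M=(W,W^\bot,\peq,\rel,V)$, on a frame in $\mathcal C(K\setminus\{\cB\},L)$, in which every $\nec\psi\in\Sigma$ is preserved along $\rel$.

Let $S$ be the transitive closure of ${\peq}\cup{\rel}$. Define a model $\mathcal M'$ on $W\times\{0,1\}$, taking fallibility, the valuation and $\peq$ from the first component, and setting
\[(w,0)\rel'(v,j)\iff w\mathrel Sv,\qquad(w,1)\rel'(v,j)\iff w\rel v\text{ and }j=1.\]
Then $\rel'$ is a preorder. The algebra of $\peq$-upsets is unchanged, so $L$ is still validated. Condition $(\cB)$ holds, because $(w,i)\rel'(v,j)\peq(u,k)$ implies $(w,i)\peq(w,0)\rel'(u,k)$.

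If $\mathcal M$ satisfies $(\cD)$, then $w\mathrel Su$ implies $w\rel w'\peq u$ for some $w'$. In that case $(w,i)\peq(v,j)\rel'(u,k)$ implies $(w,i)\rel'(w',1)\peq(u,k)$. So $\mathcal M'$ satisfies $(\cD)$ as well.

Finally, we show by induction on $\varphi\in\Sigma$ that $\varphi$ holds at $(w,i)$ iff it holds at $w$. Only the modalities need comment. The formula $\nec\psi$ holds at $(w,i)$ iff $\psi$ holds at all $S$-successors of $w$. This is equivalent to $w\models\nec\psi$, since $\nec\psi$ is preserved along $S$. For $\ps\psi$, the world $(u,1)$ has a $\rel'$-successor satisfying $\psi$ iff $u$ has a $\rel$-successor that does, and every $\rel'$-successor of $(u,1)$ is also one of $(u,0)$.
\end{proof}

Two cases remain. The next lemma extends the bisimulation quotient used for $\sf GS4$ in~\cite{BDF,BDFM}. The one after it is proved in~\cite{BDFM} for the usual FMP and infallible frames. We include a short proof of the form required by Definition~\ref{defFMP}.

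For labels $a,b$, write $a\lhd b$ if every $\nec$-formula in $a$ is in $b$ and every $\ps$-formula in $b$ is in $a$. This is a preorder. In a model satisfying $(\cF)$ and $(\cB)$, Lemma~\ref{lemBasic} shows that $w\rel v$ implies $\ell(w)\lhd\ell(v)$. If $a\lhd b$ are labels of worlds, then
\begin{equation}\label{eqLhd}
\nec\psi\in a\text{ implies }\psi\in b,\qquad\psi\in b\text{ and }\ps\psi\in\Sigma\text{ imply }\ps\psi\in a.
\end{equation}
We assume $\nec\bot\in\Sigma$, so that $\bot\in a$ also implies $\bot\in b$. In both constructions, fallibility and the valuation are read off the labels.

\begin{lem}\label{lemTab}
If $L$ is locally tabular, then $\mathcal C(\{\cF,\cB\},L)$ has the FMP.
\end{lem}

\begin{proof}
By Lemma~\ref{lemFilt}, there is a bounded surjection $\rho$ from $(W,\peq)$ onto a finite preorder validating $L$ that respects the truth sets of the formulas in $\Sigma$. Label $\rho(w)$ by $\ell(w)$, and let $\rel'$ be the transitive closure of the image of $\rel$.

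Since $\rho$ is bounded, the premises of $(\cF)$ and $(\cB)$ for the image of $\rel$ lift to $W$. So the image satisfies both conditions, and so does $\rel'$. Moreover, $x\rel'y$ implies $\ell(x)\lhd\ell(y)$.

By induction, truth agrees with labels. The case of implication uses boundedness. For the modalities, the universal requirements follow from~\eqref{eqLhd} and the monotonicity of labels. Witnesses for true diamonds and false boxes are the images of witnesses in $W$.
\end{proof}

\begin{lem}\label{lemChain}
$\mathcal C(\{\cF,\cB,\cD\},{\sf LC})$ has the FMP.
\end{lem}

\begin{proof}
For $w\in W$, the set $C(w)=\{\ell(u):u\seq w\}$ is a chain under inclusion. The new worlds are the pairs $(C,a)$, where $C$ is such a chain and $a\in C$. Put $(C,a)\peq(C',b)$ iff $C=C'$ and $a\subseteq b$. Put $(C,a)\rel(C',b)$ iff $a\lhd b$ and the relation ${\lhd}\cap(C\times C')$ has domain $C$ and range $C'$. Both relations are preorders, and the first is locally linear.

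If $a\lhd b$ and $a'\lhd b'$, then $a\cup a'\lhd b\cup b'$ and $a\cap a'\lhd b\cap b'$. Now let $(C,a)\rel(C',b)$. Given $a'\in C$, choose $b'\in C'$ with $a'\lhd b'$. If $a'\supseteq a$, then $a'\lhd b\cup b'$, which gives $(\cF)$. If $a'\subseteq a$, then $a'\lhd b\cap b'$, which gives $(\cD)$. Given $b'\supseteq b$ in $C'$, choose $a'\in C$ with $a'\lhd b'$. Then $a\cup a'\lhd b'$, which gives $(\cB)$.

Truth agrees with labels by induction, the propositional cases being immediate. By Lemma~\ref{lemBasic} and~\eqref{eqLhd}, it suffices to find modal witnesses for a world $(C(w),\ell(u))$ with $u\seq w$. Let $u'\ler u$ be a witness in the original model. By $(\cD)$ there is $w'$ with $w\rel w'\peq u'$. By $(\cF)$ and $(\cB)$, the relation $\lhd$ between $C(w)$ and $C(w')$ has full domain and range. Hence $(C(w),\ell(u))\rel(C(w'),\ell(u'))$.
\end{proof}

Lemmas~\ref{lemDirect}--\ref{lemChain} together prove our main result.

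\begin{thm}\label{thmMain}
The class $\mathcal C(K,L)$, and its subclass of infallible frames, have the FMP in each of the following cases:
\begin{enumerate}
\item $K$ is $\varnothing$, $\{\cF\}$, $\{\cB\}$, $\{\cD\}$ or $\{\cB,\cD\}$, and $L$ admits filtration;
\item $K=\{\cF,\cB\}$, and $L$ is $\sf IPC$ or locally tabular;
\item $K=\{\cF,\cD\}$, and $L$ is $\sf IPC$ or $\sf LC$;
\item $K=\{\cF,\cB,\cD\}$ and $L={\sf LC}$.
\end{enumerate}
\end{thm}

\begin{cor}\label{corFifteen}
Let $K\subseteq\{\cF,\cB,\cD\}$ and $L\in\{{\sf IPC},{\sf LC}\}$, with $(K,L)\ne(\{\cF,\cB,\cD\},{\sf IPC})$. Then $\mathcal C(K,L)$ has the FMP and a decidable validity problem, and so does its subclass of infallible frames. In particular, $\sf DS4$ and its extensions by $\mathbf N$, $\mathbf{GD}$ or both have the FMP and are decidable.
\end{cor}

\begin{proof}
The FMP follows from Theorem~\ref{thmMain} and Lemma~\ref{lemFilt}. Each class is defined by a first-order sentence, so its valid formulas are recursively enumerable. The FMP makes its falsifiable formulas recursively enumerable too. The last assertion follows from Theorem~\ref{thmComp}.
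\end{proof}

\section{The finite model property for ${\sf CS4}+L$}\label{secTransfer}

For $\sf CS4$ we can do without filtration and work directly with axiomatic extensions. The result is in the spirit of the preservation theorems of Wolter and Zakharyaschev for other intuitionistic modal logics~\cite{WZ}. The proof puts the modal structure of the canonical $\sf CS4$ model, restricted to $\Sigma$ as in~\cite{BDFM}, on top of finite countermodels for $L$.

Let $L$ be an intermediate logic, and let $\Lambda$ be ${\sf CS4}+L$ or ${\sf CS4}+\mathbf N+L$. Write $\psi^\circ$ for the modality-free formula obtained from $\psi$ by treating its outermost modal subformulas as new variables.

\begin{lem}\label{lemBase}
If $L$ has the FMP, there is a finite intuitionistic Kripke model $X$, on a frame validating $L$, with the following property. Put $\ell(x)=\{\psi\in\Sigma:x\models\psi^\circ\}$. Then, for all $\Gamma\subseteq\Sigma$ and $\delta\in\Sigma$,
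\[\textstyle\bigwedge\Gamma\to\delta\in\Lambda\iff\text{every $x\in X$ with $\Gamma\subseteq\ell(x)$ has $\delta\in\ell(x)$.}\]
\end{lem}

\begin{proof}
There are finitely many formulas $\bigwedge\Gamma\to\delta$. Let $\theta$ be the conjunction of those that belong to $\Lambda$. If $\eta$ is one of the others, then $\theta^\circ\to\eta^\circ\notin L$, since otherwise substitution and modus ponens would put $\eta$ in $\Lambda$. So some point of a finite model, on a frame for $L$, satisfies $\theta^\circ$ but not $\eta^\circ$. Restrict this model to the points above it, and let $X$ be the disjoint union of the resulting models over all such $\eta$.
\end{proof}

\begin{thm}\label{thmTransfer}
For every intermediate logic $L$, each of ${\sf CS4}+L$ and ${\sf CS4}+\mathbf N+L$ has the FMP if and only if $L$ does.
\end{thm}

\begin{proof}
Suppose that $\Lambda$ has the FMP, and let $\varphi\notin L$ be modality-free. Erasing modalities turns theorems of $\Lambda$ into theorems of $L$, so $\varphi\notin\Lambda$. Take a finite frame for $\Lambda$ refuting $\varphi$, and delete its fallible worlds. This does not affect modality-free formulas at the other worlds, so we obtain a finite Kripke frame for $L$ refuting $\varphi$.

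Conversely, suppose that $L$ has the FMP and $\varphi\notin\Lambda$. Choose $\Sigma$ containing $\varphi$, take $X$ from Lemma~\ref{lemBase}, and let $\beta(x)$ be the set of $\nec$-formulas in $\ell(x)$. The infallible worlds of our model are the pairs $(x,\varnothing)$ for $x\in X$, and the pairs $(x,\{\chi\})$ with $\ps\chi\in\Sigma\setminus\ell(x)$. They inherit $\peq$ and the valuation from $X$, and we put
\[(x,Y)\rel(y,Z)\iff\beta(x)\subseteq\ell(y)\text{ and }Y\subseteq Z.\]
If $\mathbf N$ was not added, we include one fallible world $*$. It is $\peq$-comparable only with itself, and its $\rel$-predecessors are itself and the worlds $(x,\varnothing)$.

This is a finite frame. It satisfies $(\cB)$, with witnesses $(x,\varnothing)$ as in Lemma~\ref{lemCanon}. Its infallible part has the same algebra of upsets as $X$. Hence it validates $\Lambda$.

We show by induction that $\psi\in\Sigma$ holds at $(x,Y)$ iff $\psi\in\ell(x)$. The propositional cases are inherited from $X$. In the modal cases we use Lemma~\ref{lemBase} without further mention.

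If $\nec\psi\in\ell(x)$ and $(x,Y)\peq(x',Y')\rel(y,Z)$, then $\nec\psi\in\ell(y)$, and so $\psi\in\ell(y)$. The world $*$ satisfies $\psi$ too. If $\nec\psi\notin\ell(x)$, then $\bigwedge\beta(x)\to\psi\notin\Lambda$, for otherwise we could derive $\bigwedge\beta(x)\to\nec\psi$. Hence there is $y$ with $(x,\varnothing)\rel(y,\varnothing)$ and $\psi\notin\ell(y)$.

If $\ps\psi\notin\ell(x)$, consider $(x,\{\psi\})\seq(x,Y)$. Each of its $\rel$-successors has the form $(y,\{\psi\})$ with $\ps\psi\notin\ell(y)$, and hence $\psi\notin\ell(y)$.

Finally, let $\ps\psi\in\ell(x)$ and $(x',Y')\seq(x,Y)$. In $\sf CS4$, from $\bigwedge\beta(x')\wedge\psi\to\delta$ we can derive $\bigwedge\beta(x')\wedge\ps\psi\to\ps\delta$. If $Y'=\{\chi\}$, it follows that $\bigwedge\beta(x')\wedge\psi\to\ps\chi\notin\Lambda$. This gives a successor $(y,\{\chi\})$ with $\psi\in\ell(y)$. If $Y'=\varnothing$ and $\mathbf N$ was added, it follows that $\bigwedge\beta(x')\wedge\psi\to\bot\notin\Lambda$. This gives a successor $(y,\varnothing)$ with $\psi\in\ell(y)$. In the remaining case, $*$ is a witness.

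Since $\varphi\notin\Lambda$, some label omits $\varphi$, and the model refutes it.
\end{proof}

\section{Concluding remarks}

We have proved the finite model property for fifteen of the sixteen classes proposed in~\cite{BDF}, and extended it, for most combinations of confluence conditions, to large families of intermediate logics. The class $\mathcal C(\{\cF,\cB,\cD\},{\sf IPC})$ lies outside our method. Lemma~\ref{lemOuter} transports trees in one direction along $R$, and the twins of Lemma~\ref{lemTwin} need not preserve forward confluence.

The classes satisfying neither $(\cB)$ nor $(\cD)$ have been treated only semantically. Also, the appeal to Kruskal's theorem gives no explicit bound on the size of the finite models. It would be interesting to determine the complexity of $\sf DS4$, and to know whether Theorem~\ref{thmTransfer} holds with $\sf DS4$ in place of $\sf CS4$.

\end{document}
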